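# Pandemic threshold, speed of invasion and containment for a reaction-diffusion SIR model with Caputo time-derivative and $p$-Laplacian diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SIR model with constant recruitment and vaccination in $\mathbb R^d$, with a Caputo derivative of order $0<\alpha\le1$ and $p$-Laplacian diffusion, $p>2$. The data are Lipschitz and constant outside a compact set, and the outbreak has compact support. For a constant vaccination rate, we prove that the disease dies out if the reproduction number satisfies $\mathcal R\le1$. If $\mathcal R>1$, every nonzero outbreak spreads at a linear rate and leaves the endemic state behind it, whatever the positive diffusion coefficients. As $\mathcal R\downarrow1$, its lower and upper speeds are both asymptotic to the same constant times $(\mathcal R-1)^{1+1/\alpha-3/p}$. A sufficiently wide and distant ring, vaccinated above the herd immunity rate, confines the outbreak forever. Finally, when infected individuals diffuse slowly, some outbreaks are confined by a program that stays below the herd immunity rate, and invade the whole space when vaccination is raised to its maximal value everywhere.

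## 1. Introduction

The threshold theorem of Kermack and McKendrick [17] is the basic result of mathematical epidemiology. Its spatial form, Kendall's pandemic threshold theorem [16], says that above the threshold a local outbreak reaches every place. For reaction-diffusion models of epidemic or prey-predator type with linear diffusion, invasion at a linear rate is known in many cases [7, 8]. The proofs use the fact that the infection is instantly present everywhere, so that its leading edge obeys a linear equation.

Zinihi, Sidi Ammi and Torres [22] proposed an SIR model with vaccination that combines a Caputo derivative with the $p$-Laplacian. For $p>2$, the infected region of such a model has a free boundary, and linearization removes the diffusion altogether. They asked:

(i) how $p$ and $\alpha$ are related in the spread of the disease;

(ii) whether vaccination contains that spread.

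They examined both questions by simulation.

Rigorous propagation results with these operators concern single equations. For $\alpha=1$, the Fisher–KPP equation with $p$-Laplacian diffusion was treated by Audrito and Vázquez [3] and by Du, Gárriz and Quirós [6]. For $\alpha<1$ and $p=2$, asymptotic travelling waves were constructed in [13, 15]. Compactly supported self-similar solutions with both memory and degenerate diffusion, but no reaction, appear in [12].

A system brings a new difficulty. The outbreak consumes the susceptibles around it, and with degenerate diffusion a depleted layer can stop the free boundary completely. Thus it is not clear that $\mathcal R>1$ forces any spreading.

We work in the whole space, and we replace the birth term $\beta(S+I+R)$ of [22] by the usual constant recruitment. For $p>2$, $0<\alpha\le1$, $d\geq1$ and the data described in Section 3, we prove the following.

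- With a constant vaccination rate, the pandemic threshold theorem holds, with linear spreading and convergence to the endemic state (Theorem 6.3). To our knowledge this is new even for $\alpha=1$.
- As $\mathcal R\downarrow1$, the speed has sharp asymptotics with exponent $1+1/\alpha-3/p$ (Theorem 7.2). This answers (i) near the threshold. It also gives an exact spreading speed for the Fisher–KPP equation with both operators (Corollary 7.3).
- A ring of finite width, vaccinated above the herd immunity rate, confines the disease forever (Theorem 8.1). If the infected diffuse slowly, a depleted layer can also confine certain outbreaks under a nonuniform program that is everywhere below that rate (Theorem 8.2).

The main step is to classify the time-invariant probability measures of the system. We use the Volterra function [18], whose fractional version is in [21]. The use of invariant measures comes from persistence theory [19], and localized dissipation estimates from the theory of extended systems [10]. The main new ingredient is a corrector, defined by the invariant measure itself, which cancels the flow of entropy through the free boundary. No regularity of that boundary is needed.

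The paper is organized as follows. Section 2 collects the tools and Section 3 presents the model. Section 4 contains preparatory estimates. Invariant measures are classified in Section 5. Sections 6, 7 and 8 treat the threshold, the speed and containment. Section 9 concludes.

## 2. Notations and preliminaries

Fix $d\ge1$, $p>2$ and $\alpha\in(0,1]$. The positive constants $c,C$ may change from line to line. Put $\psi(q)=|q|^{p-2}q$ and $\Delta_pv=\operatorname{div}\psi(\nabla v)$. For $q,q'$ in a bounded set,
$$(\psi(q)-\psi(q'))\cdot(q-q')\ge c\big(|q-q'|^p+|\psi(q)-\psi(q')|^2\big).\tag{2.1}$$

For $\alpha<1$, let $k(t)=t^{-\alpha}/\Gamma(1-\alpha)$ and
$$\mathcal Dv(t)=\int_0^\infty\big(v(t)-v(t-s)\big)|k'(s)|\,ds .$$
For $\alpha=1$, let $\mathcal D=\partial_t$. On bounded functions, $\mathcal D$ is understood in the sense of distributions. It commutes with translations and passes to bounded, locally uniform limits.

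Solutions of initial value problems are always extended by their initial value to $t\le0$. Then $\mathcal D$ is the Caputo derivative, and $\mathcal Dv=F$ for $t>0$ means $v=v(0)+\mathcal I^\alpha F$. Here $\mathcal I^\alpha$ is the fractional integral, which satisfies
$$|\mathcal I^\alpha F(t)-\mathcal I^\alpha F(s)|\le C\|F\|_\infty|t-s|^\alpha.\tag{2.2}$$

We write $\mathcal P_\lambda v=\mathcal Dv-\lambda\Delta_pv$, and $E_\alpha$ is the Mittag-Leffler function. A function of $(x,t)$ is called *regular* if it is bounded, uniformly continuous, and Lipschitz in $x$ uniformly in $t$. We use the weight $\zeta(x)=e^{-\nu|x|}$, with $0<\nu\le1$.

**Lemma 2.1.** *Let $U=(v_1,\dots,v_m)$ be regular, and let $\mathcal Dv_i=\operatorname{div}Q_i+f_i$ on an open time interval, with $Q_i,f_i$ bounded. Let $\Phi$ be convex and $C^2$ on a compact box containing the values of $U$. Then, in distributions on that interval,*
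$$\mathcal D\int\zeta\,\Phi(U)\le\sum_i\int\Big[\zeta f_i\,\partial_i\Phi(U)-Q_i\cdot\nabla\big(\zeta\,\partial_i\Phi(U)\big)\Big].$$

*Proof.* Let $U_h$ be a mollification of $U$ in time. Convexity gives $\mathcal D\Phi(U_h)\le\nabla\Phi(U_h)\cdot\mathcal DU_h$. Test the mollified equations with $\zeta\,\partial_i\Phi(U_h)$ and let $h\to0$. The mollified fluxes converge strongly in $L^1_{\rm loc}$, and the gradients of the test functions converge weakly-star. ∎

In particular, suppose that $\mathcal P_\lambda v-\mathcal P_\lambda w=F$ and put $z=v-w$. Then (2.1) and Young's inequality give
$$\tfrac12\mathcal D\int\zeta z^2+c\int\zeta|\nabla z|^p\le\int\zeta Fz+C\nu^2\int\zeta z^2.\tag{2.3}$$

**Lemma 2.2 (comparison).** *Let $\Omega\subset\mathbb R^d$ be open. Let $v,w$ be regular on $\overline\Omega\times(-\infty,T]$, with $v\le w$ on $\partial\Omega$ at all times. Suppose that*
$$\mathcal P_\lambda v-\mathcal P_\lambda w\le a(v-w)\quad\text{in distributions on }\{v>w,\ t<T\}.$$
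*If $a<0$, or if $v\le w$ up to some time $t_0$, then $v\le w$.*

*Proof.* Let $z=v-w$. By uniform continuity, $\zeta(z_h-\eta)_+$ is supported inside $\{z>0\}$ when $h$ is small. Use it as a test function, and let $h\to0$ and then $\eta\to0$. As in (2.3), $E=\int_\Omega\zeta z_+^2$ satisfies $\mathcal DE\le a'E$, with $a'=2a+C\nu^2$. After mollifying and slightly decreasing $T$, we may assume that $E$ is smooth.

If $a<0$, choose $\nu$ so that $a'<0$. At a maximum point of $E-\eta(T+1-t)^{\alpha/2}$ we have $\mathcal DE\ge-C\eta$, hence $E\le C\eta$ there. Letting $\eta\to0$ gives $E=0$.

In the other case, choose $b>0$ with $b^\alpha>a'$. At a positive maximum of $Ee^{-bt}$ we would have $\mathcal DE\ge b^\alpha E$, which is impossible. ∎

The next two lemmas adapt classical barriers for degenerate diffusion; see [9] for the elliptic case. In both, $v$ is regular.

**Lemma 2.3 (finite speed).** *There is $C_0=C_0(\alpha,p)$ with the following property. Let $v\ge0$ satisfy $\mathcal P_\lambda v\le av$ for $t>t_0$, where $a>0$. Let $\eta>0$, $\ell=(\lambda\eta^{p-2}/a)^{1/p}$ and $c'\ge C_0\ell a^{1/\alpha}$. Suppose that*

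- *$v=0$ for $|x|\ge r$, $t\le t_0$;*
- *$v\le\eta$ for $|x|\ge r+c'(t-t_0)$, $t\ge t_0$.*

*Then $v=0$ for $|x|\ge r+\ell+c'(t-t_0)$, $t\geq t_0$.*

*Proof.* Fix a unit vector $e$. Put
$$Z=\frac{\big(r+\ell+c'(t-t_0)-x\cdot e\big)_+}{\ell},\qquad b=\frac{p-\alpha}{p-2},\qquad W=\eta\min(1,Z^b).$$
On $\{Z<1\}$, with $c_1,c_2>0$ depending only on $\alpha$ and $p$,
$$\mathcal DW=c_1\eta(c'/\ell)^\alpha Z^{b-\alpha},\qquad \lambda\Delta_pW=c_2a\eta Z^{b-\alpha},\qquad aW\le a\eta Z^{b-\alpha}.$$
So $\mathcal P_\lambda W\ge aW$ there if $C_0^\alpha=(c_2+1)/c_1$.

Now compare $\min(v,\eta)$ with $W$ in $\{x\cdot e>r\}$. The first function can exceed the second only where $Z<1$. At such points, and throughout their past, it equals $v$. Lemma 2.2 therefore applies. ∎

**Lemma 2.4 (absorption).** *Let $a,M>0$, $m\ge0$ and $\ell=C_1(\lambda M^{p-2}/a)^{1/p}$, with $C_1=C_1(p,d)$ large. Suppose that in $B_\ell(x_0)$ we have $v\le M$ at all times, $v\le m$ for $t\le t_0$, and $\mathcal P_\lambda v\le-av$ for $t>t_0$. Then $v(x_0,t)\le mE_\alpha(-a(t-t_0)^\alpha)$ for $t\geq t_0$.*

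*Proof.* For $\varrho=p/(p-2)$ we have $\Delta_p|x|^\varrho=C|x|^\varrho$. Compare $v$ with $mE_\alpha(-a(t-t_0)_+^\alpha)+M(|x-x_0|/\ell)^\varrho$. ∎

**Lemma 2.5** (see [1] and [2, Proposition 4.2]; see [4] for $\alpha=1$). *Let $\varphi$ be a proper, convex, lower semicontinuous function on a Hilbert space $H$. Let $\varphi(v_0)<\infty$ and $f\in L^2(0,T;H)$. There is a unique strong solution of $\mathcal Dv+\partial\varphi(v)\ni f$ with datum $v_0$. This means that $v\in L^2(0,T;H)$, that $\mathcal I^{1-\alpha}(v-v_0)$ belongs to $H^1(0,T;H)$ and vanishes at $0$, and that the inclusion holds a.e.*

*For any $v$ with this regularity, and any convex $\Theta$ on $H$ with Lipschitz gradient,*
$$\Theta(v)\le\Theta(v_0)+\mathcal I^\alpha\big(\mathcal Dv,\Theta'(v)\big)_H\quad\text{a.e.}\tag{2.4}$$

We apply this with $H=L^2(\mathbb R^d)$ and $\varphi(v)=\frac\lambda p\int|\nabla v|^p$. By (2.4), solutions $v,w$ with the same datum and sources $f,g$ satisfy
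$$\|v-w\|^2\le\mathcal I^\alpha\big(\|v-w\|^2+\|f-g\|^2\big).$$
A contraction argument in $L^2(e^{-bt}dt;H)$, with $b$ large, therefore allows sources that are Lipschitz in the unknown.

## 3. Mathematical model

The densities of susceptible, infected and removed individuals satisfy, in $\mathbb R^d\times(0,\infty)$,
$$\begin{cases}\mathcal DS=\lambda_1\Delta_pS+\Lambda-\mu SI-(\xi+u)S,\\ \mathcal DI=\lambda_2\Delta_pI+\mu SI-(\xi+\kappa)I,\\ \mathcal DR=\lambda_3\Delta_pR+\kappa I-\xi R+uS.\end{cases}\tag{3.1}$$
The diffusion coefficients $\lambda_i$, the recruitment $\Lambda$, the contact rate $\mu$ and the mortality $\xi$ are positive. The removal rate $\kappa$ is nonnegative. The third equation does not affect the first two, so by a solution we mean the pair $(S,I)$.

The following assumptions hold throughout.

- The data $S_0,I_0$ are nonnegative and Lipschitz. The function $S_0$ is constant outside a compact set, and $I_0\not\equiv0$ has compact support.
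- The vaccination rate $u(x,t)\ge0$ is bounded and measurable. It equals a constant $u_\infty$ for $x$ outside a compact set.

Put $\gamma=\xi+\kappa$ and $S^*=\gamma/\mu$. For a constant rate $u$, put
$$\theta=\xi+u,\qquad \bar S=\frac\Lambda\theta,\qquad \mathcal R=\mathcal R(u)=\frac{\bar S}{S^*},\qquad \varepsilon=\gamma(\mathcal R-1),\qquad I^*=\frac\theta\mu(\mathcal R-1).$$
The disease-free state is $(\bar S,0)$. If $\mathcal R>1$, there is also the endemic state $(S^*,I^*)$.

The radius of the infected region is $\rho(t)=\sup\{|x|:I(x,t)>0\}$. For $\mathcal R>1$, the lower and upper speeds are
$$\underline c=\sup\Big\{c'\ge0:\ \lim_{t\to\infty}\sup_{|x|\le c't}\big(|S-S^*|+|I-I^*|\big)=0\Big\},\qquad \overline c=\limsup_{t\to\infty}\frac{\rho(t)}t .$$

For constant $u$, let $\mathcal X$ be the set of *entire solutions*. These are the nonnegative regular pairs that solve the first two equations on $\mathbb R^d\times\mathbb R$. We give $\mathcal X$ the topology of locally uniform convergence. It depends only on $\alpha,p,d$ and the *coefficients* $(\lambda_1,\lambda_2,\Lambda,\mu,\gamma,\theta)\in(0,\infty)^6$.

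## 4. Existence, uniqueness and uniform bounds

This section supplies the compactness needed later. The gradient bound uses the method of Ishii and Lions [14].

**Lemma 4.1.** *Let $b,M>0$, $L=(bM^2/\lambda)^{1/p}$, and $\mathcal P_\lambda v+bv=g$ with $|g|\le bM$. Suppose that either $v$ is a strong $L^2$ solution with $|v_0|\le M$ and $|\nabla v_0|\le L$, or $v$ is a regular entire solution. Then $|v|\le M$ and*
$$|v(x,t)-v(y,s)|\le3L|x-y|+CM\big(b|t-s|^\alpha\big)^{1/2}.$$

*Proof.* By scaling, take $b=M=\lambda=1$. Define $\omega$ by $\omega(0)=0$ and $\omega'(r)^{p-1}=(3-r)_+$. Then $\min(r,2)\le\omega(r)\le3r$. Consider the closed convex set
$$\mathcal C=\{z\in L^2:\ |z|\le1,\ |z(x)-z(y)|\le\omega(|x-y|)\}.$$

We first show that $\mathcal C$ is preserved by the resolvent. Let $w+h(-\Delta_pw+w-g)=z$, with $h>0$, $z\in\mathcal C$, $g\in L^2$ and $|g|\le1$. By density, we may take $g$ continuous. Truncation gives $|w|\le1$. Hence $w$ is uniformly Hölder continuous [20] and tends to $0$ at infinity. As a continuous weak solution with continuous right-hand side, it is a viscosity solution.

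Suppose that $w(x)-w(y)-\omega(|x-y|)$ has a positive supremum. It is attained at a pair with $0<r=|x-y|<3$. Put $e=(x-y)/r$. For each $\eta>0$, the theorem on sums [5, Theorem 3.2] gives a limiting superjet $(\omega'e,X)$ at $x$ and a limiting subjet $(\omega'e,Y)$ at $y$, with
$$X\le Y,\qquad (X-Y)e\cdot e\le4\omega''(r)+\eta.$$
The value of $\Delta_p$ on the first jet minus its value on the second is at most $4(\omega'^{\,p-1})'+C\eta=-4+C\eta$. Subtracting the two viscosity inequalities and letting $\eta\to0$ gives
$$(1+h)\big(w(x)-w(y)\big)\le\omega(r)+2h-4h,$$
a contradiction. So $w\in\mathcal C$.

Now let $v$ be a strong solution. Put $\Theta=\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ and $Bv=-\Delta_pv+v-g(t)$. The resolvent is nonexpansive and preserves $\mathcal C$, so $\Theta(v)\le\Theta(v+hBv)$. Hence $(Bv,\Theta'(v))\ge0$, and (2.4) gives $v(t)\in\mathcal C$.

A spatial mollification $v_\eta$ at scale $\eta\le1$ satisfies $|v_\eta-v|\le3\eta$ and $|\mathcal Dv_\eta|\le C/\eta$. The estimate in time follows from (2.2) by optimizing in $\eta$.

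Finally, let $v$ be entire. Let $v_n$ be the strong solution that starts from zero at time $-n$, with source $g_n=g\,1_{\{|x|<n,\ t>-n\}}$. For small $\nu$, (2.3) shows that $E_n=\int\zeta(v-v_n)^2$ satisfies
$$\mathcal DE_n+\tfrac12E_n\le\int\zeta(g-g_n)^2.$$
A locally uniform subsequential limit $E$ satisfies $\mathcal DE+\frac12E\le0$, so $E=0$. Thus $v$ inherits the estimates of the $v_n$. ∎

**Proposition 4.2.**

*(a) The initial value problem has a unique regular solution, and it is nonnegative. Its bounds and modulus of continuity on $\mathbb R^d\times\mathbb R$ depend only on the parameters, on $\|u\|_\infty$ and on the $W^{1,\infty}$ norms of the data.*

*(b) Let $u$ be constant. The elements of $\mathcal X$ satisfy $0<\underline S\le S\le\bar S$ and $I\le M$, and have a common Lipschitz constant in $x$ and a common modulus of continuity. These bounds are locally uniform in the coefficients.*

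*(c) For constant $u$, the set $\mathcal X$ is compact. Any sequence of translates $(S,I)(x_n+\cdot,t_n+\cdot)$ of a solution, with $t_n\to\infty$, has a subsequence converging to an element of $\mathcal X$.*

*Proof. Existence.* Fix $T$ and put $\hat S=\max(\|S_0\|_\infty,\Lambda/\xi)$. Consider
$$\mathcal P_{\lambda_1}S+(\xi+u_\infty)S=\Lambda-(\mu\tilde I+u-u_\infty)\tilde S,\qquad \mathcal P_{\lambda_2}I+\gamma I=\mu\tilde S\tilde I.$$
Here $\tilde S$ and $\tilde I$ are the projections of $S$ and $I$ onto $[0,\hat S]$ and $[0,\|I_0\|_\infty E_\alpha(\mu\hat ST^\alpha)]$.

Subtract from $S$ the solution of $\mathcal Ds=\Lambda-(\xi+u_\infty)s$ that starts at the value of $S_0$ at infinity. Lemma 2.5 then gives a strong solution in $(L^2)^2$, which is regular by Lemma 4.1. Comparison gives
$$0\le S\le\hat S,\qquad 0\le I\le\|I_0\|_\infty E_\alpha(\mu\hat St^\alpha),$$
so the projections are inactive. Uniqueness follows by adding (2.3) for the two components and applying Lemma 2.2 to the resulting function of time.

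*Uniform bound.* Let $M=\sup_{t\le T}I$, and assume that $M$ is large in terms of the data. Lemma 4.1 gives $|\nabla I|\le CM^{2/p}$. Center $\zeta$ at a point where $I$ reaches $M/2$. Apply Lemma 2.1 to
$$\Phi=S+\tfrac12S^2+I+\eta M^{-\vartheta}(I+1)^{1+\vartheta},\qquad\vartheta=\frac{p-2}{p-1}.$$
We have $1\le\Phi_I\le1+4\eta$. For a small fixed $\eta$, the reaction terms are therefore at most $C-\gamma I/2$. By the inequality $-ay^p+by^{p-1}\le b^p/a^{p-1}$, the diffusion terms are at most
$$C\nu^p\big(1+\Phi_{II}^{1-p}\big)\le C\nu^pM^{p-2}(I+1).$$

Take $\nu=\nu_0M^{-(p-2)/p}$ with $\nu_0$ small and fixed. Then $E=\int\zeta\Phi$ satisfies $\mathcal DE\le C\int\zeta-cE$, and so $E\le C\int\zeta$. On the other hand, at some time $I\ge M/4$ on a ball of radius $cM^{(p-2)/p}$ about the center of $\zeta$. At that time $E\ge cM\int\zeta$. Hence $M\le C$, independently of $T$. Lemma 4.1 completes (a).

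For an entire solution, comparison gives $S\le\bar S$, and the same argument bounds $I$ with no reference to data. Comparison also gives $S\ge\Lambda/(\theta+\mu M)$. With Lemma 4.1, this proves (b).

*Compactness.* The Arzelà–Ascoli theorem gives locally uniform limits. Apply (2.3) to two terms of a convergent sequence, and integrate against a cutoff in time. This shows that the gradients converge in $L^p_{\rm loc}$, so the limit solves the system. ∎

## 5. Classification of the stationary regimes

In this section $u$ is constant and $\mathcal R>1$. We may assume that $\underline S\le S^*$.

On a ball $B_r(x_0)$ with $r\le1$, define
$$\phi_r(x)=e^{-n_0|x-x_0|^2/r^2}-e^{-n_0},\qquad n_0=\frac{2(d+p-2)}{p-1}.$$
Direct calculation gives $\Delta_p\phi_r\ge0$ for $|x-x_0|\ge r/2$. Consequently
$$\lambda_2\Delta_p\phi_r\ge-C_r\phi_r,\qquad c\,(r-|x-x_0|)\le\phi_r\le1,\qquad\text{where }C_r=Cr^{-p}.$$

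The first lemma shows that a positive *time average* of the growth rate is enough to make a seed of infection grow.

**Lemma 5.1.** *Let $(S,I)$ be an entire solution, or a solution of the initial value problem with $t_0\ge0$. Let $r,\delta\in(0,1]$ and $T\ge1$. Suppose that $I\ge\delta$ on $B_r(x_0)\times[t_0-\delta,t_0]$, and put*
$$a(t)=\min_{\overline B_r(x_0)}\mu\big(S(\cdot,t)-S^*\big).$$
*Then there is a positive function $y$ on $[t_0,t_0+T]$ such that $I\ge y\phi_r$ in $B_r(x_0)$ and*
$$y(t_0)=\frac{\alpha\delta^2}{16T},\qquad|\log y(t)-\log y(s)|\le C|t-s|^\alpha,\tag{5.1}$$
$$\int_{t_0}^{t_0+T}a\le C\int_{t_0}^{t_0+T}y^{p-2}+2T^{1-\alpha}\log\frac{CT}{\delta^2}.\tag{5.2}$$
*The constant $C$ depends only on the parameters, the bounds on $S,I$ and a lower bound for $r$.*

*Proof.* Shift $t_0$ to $0$. Put $\eta=\alpha\delta^2/(16T)$ and $M'=2\sup I/\phi_r(x_0)$. Solve the Volterra equation
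$$L=\log\eta+\mathcal I^\alpha\big[a-C_r\min(e^L,M')^{p-2}\big],$$
whose nonlinearity is globally Lipschitz. Let $y=e^L$ for $t\ge0$. For $t\le0$, let $y$ be piecewise linear, equal to $0$ on $(-\infty,-\delta]$, to $\delta$ at $-\delta/2$, and to $\eta$ at $0$.

If the past of $y$ were the constant $\eta$, convexity would give $\mathcal Dy\le y\,\mathcal DL$. For $\alpha<1$ and $0<t\le T$, our choice of the past lowers $\mathcal Dy$ by
$$\int_t^\infty\big(y(t-s)-\eta\big)|k'(s)|\,ds\ \ge\ \frac{\delta^2}4|k'(t+\delta)|-\eta\,k(t+\delta/2)\ \ge\ 0.$$
The last step uses $|k'(t+\delta)|\ge\alpha k(t+\delta/2)/(4T)$.

So, as long as $y\le M'$, we have $\mathcal Dy\le ay-C_ry^{p-1}$, and hence $\mathcal P_{\lambda_2}(y\phi_r)\le ay\phi_r$. Comparison gives $y\phi_r\le I$. This forces $y\le M'/2$, so the truncation is never reached.

Now (5.1) follows from (2.2). For (5.2), observe that
$$\int_0^T(a-C_ry^{p-2})=\mathcal I^{1-\alpha}(L-\log\eta)(T)\le2T^{1-\alpha}\log(M'/\eta).\qquad∎$$

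**Lemma 5.2.** *Given $r_1\in(0,1]$ and $y_0>0$, there is $\ell>0$ with the following property. Let $(S,I)\in\mathcal X$ and $r\in[r_1/2,r_1]$. If $I\ge y_0\phi_r$ on $B_r(x_0)\times[t_1-1,t_1]$, then $I(\cdot,t_1)>0$ in $B_{r+\ell}(x_0)$.*

*Proof.* Take $x_0=0$, $t_1=1$ and $\ell\le r_1/4$. In the shell $r-\ell<|x|<r+\ell$, for $t\le1$, put
$$W=b\,(Z+Z^2/\ell),\qquad Z=(r-\ell+2\ell t_+-|x|)_+ .$$
Then $W=0$ for $t\le0$ and on the outer sphere. Also $W\le6b\ell$. We can therefore fix $b>0$, independently of $\ell$ and $r$, so that $W\le I$ on the inner sphere.

Where $W>0$, we have $b\le|\nabla W|\le5b$, the second radial derivative is $2b/\ell$, and $0\le W_t\le10b\ell$. Hence, for small $\ell$,
$$\mathcal P_{\lambda_2}W+\gamma W\le Cb\ell-\lambda_2b^{p-1}\Big(\frac{2(p-1)}\ell-\frac C{r_1}\Big)\le0.$$
Since $\mathcal P_{\lambda_2}I+\gamma I\ge0$, comparison gives $I\ge W$. ∎

Time translations form a continuous flow on the compact metrizable space $\mathcal X$. Let $\mathbb P$ be an ergodic invariant probability measure, with expectation $\mathbb E$. Define the open set
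$$K=\{x:\ \mathbb EI(x,0)>0\}.$$

**Lemma 5.3.** *Almost surely, $I>0$ on $K\times\mathbb R$ and $I=0$ on $K^c\times\mathbb R$. Moreover, $\mathbb ES(x,0)\le S^*$ for every $x\in\partial K$.*

*Proof.* The assertion on $K^c$ follows from invariance and continuity. Each point of $K$ is the center of a closed ball $B$ such that the event $\{\min_BI(\cdot,t)>0\}$ has positive probability. By Lemma 5.1, this event increases with $t$. Its probability does not depend on $t$, so it is invariant up to null sets and has probability one. A countable cover of $K$ gives the assertion on $K$.

Suppose that $\mathbb ES(x_0,0)>S^*$ for some $x_0\in\partial K$. By the Lipschitz bound, there is $r_0\le1$ such that
$$a_0:=\mathbb E\min_{\overline B_{2r_0}(x_0)}\mu\big(S(\cdot,0)-S^*\big)>0.$$
Choose $x_1\in K\cap B_{r_0}(x_0)$ and put $r_1=\operatorname{dist}(x_1,K^c)<r_0$.

Fix a typical solution and $r\in[r_1/2,r_1)$. Lemma 5.1 applies in $B_r(x_1)$ with $t_0=0$ and some $\delta>0$. By Birkhoff's theorem, $\liminf_{T\to\infty} T^{-1}\int_0^Ta\ge a_0$. For large $T$, (5.2) therefore gives a time $t_1\ge1$ with $y(t_1)^{p-2}\ge a_0/(2C)$.

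By (5.1), $y\ge y_0$ on $[t_1-1,t_1]$, where $y_0>0$ is independent of $r$ and $\delta$. Take $\ell$ from Lemma 5.2 and choose $r>r_1-\ell$. Then $I$ is positive at a point of $K^c$, a contradiction. ∎

We now construct the entropy. Let $h(\sigma)=1-S^*/\sigma$ for $\sigma\ge\underline S$, and continue $h$ to the left by its tangent line. Then $h$ is increasing, concave and $C^1$. For $\delta\in(0,1]$, define
$$\Phi(\sigma,I)=\int_{S^*}^\sigma h+\int_{I^*}^I\frac{y-I^*}{y+\delta}\,dy+\eta\,(\sigma-S^*)\,g(I),\qquad g(I)=I(I+\delta)^{p-3}(I-I^*).$$
The first two terms form a regularized Volterra function. The last term produces dissipation in $I$, which allows us to localize in every dimension.

**Lemma 5.4.** *Let $(S,I)\in\mathcal X$, and let $K$ be an open set with $I=0$ on $K^c\times\mathbb R$. Let $z(x)$ be Lipschitz, with $0\le z\le\bar S-S^*$ and $z=0$ on $K$. Put $\sigma=S-z$. If $\eta$ and then $\nu$ are small enough, we have*
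$$\begin{aligned}\mathcal D\int\zeta\,\Phi(\sigma,I)\le{}&\int_K\zeta\Big[-c(S-S^*)^2-cI^{p-2}(I-I^*)^2+\frac{C\delta}{I+\delta}\Big]\\&+\theta\int_{K^c}\zeta\,(\bar S-S^*-z)\,h(\sigma)-\lambda_1\int_{\{z>0\}}\psi(\nabla z)\cdot\nabla\big(\zeta h(\sigma)\big).\end{aligned}\tag{5.3}$$
*The numbers $\eta,\nu,c,C$ depend only on the parameters and on $\|\nabla z\|_\infty$. In particular, they do not depend on $\delta$.*

*Proof.* Write $s=S-S^*$, $j=I-I^*$ and $J=I+\delta$. Since $J$ is bounded and $p-3\ge-2/p$, we have
$$|g'|\le CJ^{p-3}\le CJ^{-2/p}\le CJ^{-1},\qquad |g''|\le CJ^{p-4}\le CJ^{-2}.$$
For small $\eta$, it follows that on $[-\bar S,\bar S]\times[0,M]$
$$\Phi_{\sigma\sigma}\ge c,\qquad\Phi_{II}\ge cJ^{-2},\qquad|\Phi_{\sigma I}|\le C\eta J^{-2/p},\tag{5.4}$$
and that $\Phi$ is uniformly convex.

Apply Lemma 2.1 to $(\sigma,I)$, and split $\psi(\nabla S)=Q+\psi(\nabla z)$. We have $\nabla z=0$ a.e. on $\{z=0\}$, and $I=0$ on the open set $\{z>0\}$. So the contribution of $\psi(\nabla z)$ is the last term of (5.3). The remainder is at most $\int\zeta(G_1+G_2+G_3)$, where
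$$\begin{aligned}G_1&=-\lambda_1Q\cdot\nabla\Phi_\sigma-\lambda_2\psi(\nabla I)\cdot\nabla\Phi_I,\\ G_2&=\nu\big(\lambda_1|Q||\Phi_\sigma|+\lambda_2|\nabla I|^{p-1}|\Phi_I|\big),\\ G_3&=(\Lambda-\theta S-\mu SI)\Phi_\sigma+\mu sI\,\Phi_I .\end{aligned}$$

*On $K^c$.* Here $I=0$, $\nabla I=0$ a.e., and $\Phi_\sigma=h(\sigma)$. By (2.1), $G_1\le-c|Q|^2$. Also $G_2\le C\nu|Q||\sigma-S^*|$, and
$$G_3=\theta(\bar S-S^*-z)h(\sigma)-\theta(\sigma-S^*)h(\sigma).$$
Since $(\sigma-S^*)h(\sigma)\ge c(\sigma-S^*)^2$, the term $G_2$ is absorbed when $\nu$ is small.

*On $K$.* Here $\sigma=S$ and $Q=\psi(\nabla S)$. Put $X=|\nabla S|$ and $Y=J^{-2/p}|\nabla I|$. By (5.4), for small $\eta$,
$$G_1\le-c(X^p+Y^p)+C\eta(X^{p-1}Y+Y^{p-1}X)\le-c_1(X^p+Y^p).$$

Next, $|\Phi_\sigma|\le C(|s|+J^{p-2}|j|)$ and $|\Phi_I|\le C(|s|+|j|)/J$. Therefore
$$\begin{aligned}G_2&\le C\nu\Big[X^{p-1}\big(|s|+J^{p-2}|j|\big)+Y^{p-1}J^{(p-2)/p}\big(|s|+|j|\big)\Big]\\&\le c_1(X^p+Y^p)+C\nu^p\big(s^2+J^{p-2}j^2\big).\end{aligned}$$

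Finally, $\Lambda-\theta S-\mu SI=-(\Lambda/S^*)s-\mu Sj$, which gives
$$G_3=-\frac{\Lambda s^2}{S^*S}-\mu sj\frac\delta J+\eta\Big(-\frac\Lambda{S^*}sg-\mu Sjg+\mu s^2Ig'\Big).$$
We have $g^2\le Cjg$, $|Ig'|\le C$ and $jg\ge J^{p-2}j^2-C\delta/J$. Hence, for a small fixed $\eta$,
$$G_3\le-c\big(s^2+J^{p-2}j^2\big)+C\delta/J.$$
Add the three estimates and take $\nu$ small. ∎

**Theorem 5.5.** *Let $u$ be constant and $\mathcal R>1$.*

*(a) Every probability measure on $\mathcal X$ that is invariant under time translations is a convex combination of the point masses at $(\bar S,0)$ and $(S^*,I^*)$.*

*(b) The only element of $\mathcal X$ with $\inf I>0$ is $(S^*,I^*)$.*

*Proof.* (a) By ergodic decomposition, it suffices to consider an ergodic measure $\mathbb P$. Let $K$ be as in Lemma 5.3. For each $x$, let $z_0(x)\in[\underline S-S^*,\bar S-S^*]$ be the unique solution of
$$\mathbb E\,h\big(S(x,0)-z_0(x)\big)=0.$$
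Since $h$ is increasing, the common Lipschitz bound for $S$ also holds for $z_0$. Jensen's inequality gives $z_0\le\mathbb ES-S^*$. By Lemma 5.3, $z_0\le0$ on $\partial K$. Therefore the corrector
$$z=(z_0)_+\,1_{K^c}$$
is Lipschitz on $\mathbb R^d$. By construction,
$$\mathbb Eh(S-z)=0\ \text{ on }\{z>0\},\qquad\mathbb Eh(S-z)\le0\ \text{ on }K^c.\tag{5.5}$$

Integrate (5.3) against a nonnegative test function of time, and take expectations. The left-hand side vanishes, because $\mathbb E\int\zeta\Phi$ is constant in time. By (5.5), the second term on the right has nonpositive expectation, and the third has expectation zero.

Since $I>0$ on $K$, dominated convergence as $\delta\to0$ gives
$$\mathbb E\int_K\zeta\big[(S-S^*)^2+I^{p-2}(I-I^*)^2\big]=0.$$
Thus, almost surely, $(S,I)=(S^*,I^*)$ on $K$ and $I=0$ elsewhere. By continuity, $K=\mathbb R^d$ or $K=\emptyset$. In the second case, comparison gives $S=\bar S$.

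(b) Use (5.3) with $K=\mathbb R^d$ and $z=0$, and let $\delta\to0$. On the range of the solution, the limiting $\Phi$ is comparable to $(S-S^*)^2+(I-I^*)^2$. So $E=\int\zeta\Phi\ge0$ satisfies $\mathcal DE\le-cE$ on $\mathbb R$. Hence $E=0$. ∎

## 6. The pandemic threshold

In this section and the next, $u$ is constant. The deficit of susceptibles $w=\mu(\bar S-S)$ satisfies
$$\mathcal P_{\lambda'}w+\theta w=\mu^2SI,\qquad\mathcal P_{\lambda_2}I=(\varepsilon-w)I,\qquad\lambda'=\lambda_1\mu^{2-p}.\tag{6.1}$$
On $\mathcal X$ we have $w\ge0$.

**Lemma 6.1.** *Let the coefficients range in a compact subset of $(0,\infty)^6$. For each $\delta>0$ there is $\varepsilon_\delta>0$ such that, if $\varepsilon\le\varepsilon_\delta$, every element of $\mathcal X$ satisfies $I\le\delta$.*

*Proof.* Suppose that $I(x_0,t_0)\ge\delta$. Then $I\ge\delta/2$ in a space-time ball of fixed radius about $(x_0,t_0)$. Let $\varphi\geq0$ be a smooth bump supported in this ball and equal to $1$ at its center. For a small $\delta'>0$, independent of the solution, we have $\mathcal P_{\lambda'}(\delta'\varphi)+\theta\delta'\varphi\le\mu^2\underline S\delta/2$. Comparison gives $w\ge\delta'\varphi$.

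Thus $w\ge\delta'$ wherever $I\ge\delta$. If $\varepsilon\le\delta'/2$, then $\mathcal P_{\lambda_2}I\le-\frac{\delta'}2(I-\delta)$ on $\{I>\delta\}$. Comparison gives $I\le\delta$. ∎

When $\mathcal R>1$, we say that the disease is *established* at $(x,t)$ if $I>I^*/2$ on $\overline B_2(x)\times[t-1,t]$. This is an open condition on the solution.

**Lemma 6.2.** *Let $\mathcal R>1$ and $r,\delta\in(0,1]$. Let $(S_n,I_n)$ be elements of $\mathcal X$, or translates of one solution by points $(x_n,t_n)$ with $t_n\ge0$. Suppose that $I_n\ge\delta$ on $B_r\times[-\delta,0]$ for all $n$. If $T_n\to\infty$, then for large $n$ the disease is established for $I_n$ at some $(0,t)$ with $\sqrt{T_n}\le t\le T_n$.*

*Proof.* Let $\mathbb P_n$ be the law of $(S_n,I_n)(\cdot,t+\cdot)$ when $t$ is uniform in $[0,T_n]$. By Proposition 4.2, every subsequence has a weak limit point $\mathbb P$, which is invariant and supported in $\mathcal X$. By Theorem 5.5, $\mathbb P$ gives a mass $m$ to the endemic state and a mass $1-m$ to the disease-free state.

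Divide (5.2) by $T_n$, use $y(t)\le CI_n(0,t)$, and pass to the limit. We obtain
$$(1-m)\,\varepsilon\le Cm\,(I^*)^{p-2},$$
so $m>0$. By openness, along the convergent subsequence the disease is established at $(0,t)$ for a proportion at least $m/2$ of the times $t\in[0,T_n]$, once $n$ is large. The lemma follows. ∎

**Theorem 6.3.** *Let $p>2$, $0<\alpha\le1$ and $d\ge1$. Let $u$ be constant, and let the data be as in Section 3.*

*(a) If $\mathcal R\le1$, then $I(\cdot,t)\to0$ uniformly. If $\mathcal R<1$, then also $\sup_t\rho(t)<\infty$.*

*(b) If $\mathcal R>1$, there are constants $c_\pm$, independent of the data, such that*
$$0<c_-\le\underline c\le\overline c\le c_+<\infty .$$

*(c) If $\mathcal R>1$, then for each solution and each $\eta>0$ there is $T$ with the following property. Whenever $I(x_0,t_0)\ge\eta$ with $t_0\ge0$,*
$$|S-S^*|+|I-I^*|\le\eta\quad\text{for }t\ge t_0+T,\quad|x-x_0|\le c_-(t-t_0).$$

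*Proof.* (a) By Lemma 6.1, $I=0$ for every element of $\mathcal X$. Proposition 4.2(c) gives the uniform convergence. If $\mathcal R<1$, it also gives $\mu S-\gamma\le\varepsilon/2<0$ after some time $t_1$. By Lemma 2.3, the infected region is bounded up to time $t_1$. Lemma 2.4 with $m=0$ shows that points far from it are never infected.

(c) Arguing by contradiction, Lemma 6.2 gives a number $T_1\ge1$, depending only on the parameters, with this property on $\mathcal X$:

> If $I\ge I^*/2$ on $\overline B_1(x)\times[t-1,t]$, then the disease is established at $(x,t')$ for some $t'\in[t+1,t+T_1]$.

The hypothesis is closed and the conclusion is open. By Proposition 4.2(c), our solution has the same property for all $x$ and all $t\ge t_*$, if $t_*$ is large.

Suppose that $I(x_0,t_0)\ge\eta$. Uniform continuity gives a seed as in Lemma 6.2, with $r,\delta$ independent of $(x_0,t_0)$. That lemma then gives a number $T_2$, also independent of $(x_0,t_0)$, such that the disease is established at $x_0$ at some time in $[t_0+t_*,t_0+T_2]$.

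Now move from $x_0$ to any point $x$ in steps of length at most one. The disease is established at $x$ no later than
$$t(x)=t_0+T_2+T_1(|x-x_0|+1).$$
It is then established at $x$ repeatedly, with gaps of length between $1$ and $T_1$. Apply (5.1) on each gap. This gives a constant $\delta_*>0$ such that
$$I(x,t)\ge\delta_*\quad\text{for all }x\text{ and all }t\ge t(x).\tag{6.2}$$

Put $c_-=1/(2T_1)$. Consider any sequence of pairs of points $(x_0,t_0)$, $(x,t)$ with $I(x_0,t_0)\geq\eta$, $t-t_0\to\infty$ and $|x-x_0|\le c_-(t-t_0)$. By (6.2), every limit of the solution translated by $(x,t)$ satisfies $I\ge\delta_*$ everywhere. By Theorem 5.5(b), this limit is the endemic state. This proves (c).

(b) The lower bound follows from (c). For large times we have $S\le\bar S+1$ and $I\le M+1$, where $M$ is the bound on $\mathcal X$. Lemma 2.3 then gives the upper bound. ∎

## 7. Speed of the epidemic near the threshold

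Let the coefficients range in a compact subset of $(0,\infty)^6$, with $\mathcal R>1$. Put $\chi=\mu\gamma/\theta$, so that $\varepsilon=\chi I^*$.

**Lemma 7.1.** *As $\varepsilon\downarrow0$, uniformly on $\mathcal X$,*
$$\sup I\le(1+o(1))I^*,\qquad\sup|w-\chi I|=o(\varepsilon).$$

*Proof.* Let $m=\max(\varepsilon,\sup I)$. By Lemma 6.1, $m\to0$. Comparison in (6.1) gives $0\le w\le Cm$. Put
$$(v,W)(x,t)=m^{-1}(I,w)\big(m^{(p-3)/p}x,\ m^{-1/\alpha}t\big).$$
Since $\mu S=\gamma+\varepsilon-w$, system (6.1) becomes
$$\mathcal P_{\lambda_2}v=(\varepsilon/m-W)v,\qquad m\,\mathcal P_{\lambda'}W+\theta W=\theta\chi v+O(m).$$
By Lemma 4.1, $v$ has a modulus of continuity independent of $m$.

Given $\eta>0$, mollify $v$ in space and time to obtain $\tilde v$ with $|\tilde v-v|\le\eta$ and $|\mathcal P_{\lambda'}(\chi\tilde v)|\le C_\eta$. For small $m$, the functions $\chi(\tilde v+2\eta)$ and $\chi(\tilde v-2\eta)$ are a supersolution and a subsolution of the second equation. Comparison gives $|W-\chi v|\le3\chi\eta$. Thus $w=\chi I+o(m)$.

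It follows that $\mathcal P_{\lambda_2}I\le(\varepsilon+o(m)-\chi I)I$. Comparison with a constant gives $\chi\sup I\le\varepsilon+o(m)$. Hence $m=O(\varepsilon)$, and both assertions follow. ∎

**Theorem 7.2.** *There is a constant $c_*=c_*(\alpha,p,d)\in(0,\infty)$ with the following property. Let $u$ be constant, and let $\mathcal R\downarrow1$ with the coefficients in a compact subset of $(0,\infty)^6$. Then both $\underline c$ and $\overline c$ are of the form*
$$\big(c_*+o(1)\big)\ \lambda_2^{1/p}\Big(\frac{\xi+u}\mu\Big)^{1-2/p}(\xi+\kappa)^{1/\alpha-1/p}\ (\mathcal R-1)^{1+1/\alpha-3/p},$$
*uniformly with respect to the initial data.*

*Proof.* Normalize the infected density by
$$v(x,t)=\frac{I(\ell x,\varepsilon^{-1/\alpha}t)}{I^*},\qquad\ell=\Big(\frac{\lambda_2(I^*)^{p-2}}\varepsilon\Big)^{1/p}.$$
The normalized speeds $\underline c(v),\overline c(v)$ are the original ones divided by $\ell\varepsilon^{1/\alpha}$. This divisor is the expression multiplying $c_*+o(1)$ in the statement.

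For $\delta\in(0,1)$, call a normalized density *$\delta$-logistic* if, for all large times,
$$v\le1+\delta,\qquad v(1-\delta-v)\le\mathcal P_1v\le v(1+\delta-v).$$
By Lemma 7.1 and Proposition 4.2(c), all normalized densities are $\delta$-logistic once $\varepsilon$ is small.

Put $\beta=(1+\delta)/(1-\delta)$ and $q=1+1/\alpha-3/p$. We claim that any two $\delta$-logistic densities, with any coefficients and any data, satisfy
$$\overline c(v_1)\le\beta^q\,\underline c(v_2).\tag{7.1}$$

Set $V(x,t)=\beta v_2(\beta^{(3-p)/p}x,\beta^{1/\alpha}t)$. Then $V\to\beta$ locally uniformly, and its lower speed is $c'=\beta^q\underline c(v_2)>0$. For large times, $\mathcal P_1V\ge V(1+\delta-V)$. Fix $t_*\ge0$ after which the inequalities for both $v_1$ and $V$ hold. Fix $r>0$ such that $v_1=0$ for $|x|\ge r$, $t\le t_*$.

Call $(x,\tau)$ *good* if $\tau\ge0$ and $V\ge1+\delta$ on $\overline B_r(x)\times[\tau,\infty)$. Since $\beta>1+\delta$, some point $(0,\tau_0)$ is good. If $(x,\tau)$ is good and $O$ is an orthogonal matrix, comparison outside the ball gives
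$$V(x+Oy,\tau+s)\ge v_1(y,s)\quad\text{for }|y|\ge r.\tag{7.2}$$
The two pasts are ordered here because $v_1$ vanishes outside the ball up to time $t_*$.

Fix $\eta>0$. By Theorem 6.3(c), there is $T$ such that $(x,t+T)$ is good whenever $V(x,t)\ge\eta$ and $t\ge0$.

Suppose that $v_1(y,s)\ge\eta$ for some $|y|\ge r$. By (7.2) and induction, for every unit vector $e$ and every $n\in\mathbb N$, the point
$$\big(n|y|e,\ \tau_0+n(s+T)\big)$$
is good. Theorem 6.3(c) fills the gaps between these points, and so $c'\ge|y|/(s+T)$.

We have shown that $v_1(y,s)<\eta$ whenever $|y|>\max(r,c'(s+T))$. Choose $\eta$ so small that $c'$ satisfies the speed condition of Lemma 2.3, with $\lambda=1$ and $a=2$. That lemma gives $\overline c(v_1)\le c'$, which is (7.1).

Let $A_\delta$ be the infimum of $\underline c(v)$, and $B_\delta$ the supremum of $\overline c(v)$, over all $\delta$-logistic densities. By (7.1) and Theorem 6.3(b),
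$$0<A_\delta\le B_\delta\le\beta^qA_\delta<\infty .$$
As $\delta\downarrow0$, the nested intervals $[A_\delta,B_\delta]$ shrink to a point $c_*>0$. It depends only on $\alpha$, $p$ and $d$. ∎

**Corollary 7.3.** *Let $v$ be the regular solution of $\mathcal Dv=\Delta_pv+v(1-v)$ with a nonnegative, nonzero, compactly supported Lipschitz datum. Then $v\to1$ uniformly in $|x|\le c't$ for every $c'<c_*$. The radius of its support is $(c_*+o(1))t$.*

*Proof.* Take $\kappa=u=0$, $\lambda_1=\lambda_2=\mu=\xi=1$ and $\Lambda=1+\varepsilon$, with $\varepsilon$ small. Choose $I_0$ whose normalization is $v(\cdot,0)$, and take $S_0=\bar S-I_0$. Comparing $\bar S-S$ with $I$ shows that they coincide. So the normalized density solves the scalar equation, and equals $v$ for every such $\varepsilon$. Let $\varepsilon\to0$ in Theorem 7.2. ∎

**Remark 7.4.** For $\alpha=1$, the corollary and [6, Theorems 2.2 and 2.3] identify $c_*$ as the speed of the sharp travelling wave of $v_t=\Delta_pv+v(1-v)$.

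The simulations in [22], made far above the threshold, indicate faster spread for $\alpha=1$ and for larger $p$. In (3.1), the exponent $1+1/\alpha-3/p$ confirms the effect of $\alpha$ near the threshold. The effect of $p$ is reversed there: with the same numerical coefficients, a larger $p$ gives a slower epidemic once $\mathcal R$ is close enough to $1$.

## 8. Containment by a vaccination program

Assume that $\mathcal R(0)>1$, so that every outbreak becomes a pandemic in the absence of vaccination. The herd immunity rate is $u_c=\Lambda/S^*-\xi>0$, for which $\mathcal R(u_c)=1$.

**Theorem 8.1.** *Let $\bar u>u_c$. There are $L,L'>0$, depending only on the parameters, on $\bar u$ and on the $W^{1,\infty}$ norms of the data, with the following property. If $r\ge\rho(0)+L'$ and*
$$u=\bar u\,1_{\{r\le|x|\le r+2L\}},$$
*then $I(x,t)=0$ for all $|x|\ge r+L$ and all $t\ge0$.*

*Proof.* By Proposition 4.2(a), $S$ and $I$ are bounded by a constant $M$ that does not depend on $r$ or $L$. Put $\theta=\xi+\bar u$. In the ring, $v=S-\Lambda/\theta$ satisfies $\mathcal P_{\lambda_1}v\le-\theta v$. By Lemma 2.4, there is $\ell_1$ such that
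$$S\le\Lambda/\theta+ME_\alpha(-\theta t^\alpha)$$
at all points of the ring whose distance from its boundary is at least $\ell_1$. Since $\Lambda/\theta<S^*$, there are $a,t_1>0$ such that $\mu S-\gamma\le-a$ at these points for $t\ge t_1$.

By Lemma 2.3, we can choose $L'$ so that $I=0$ for $|x|\ge\rho(0)+L'$, $t\le t_1$. Let $\ell_2$ be the radius given by Lemma 2.4 for $\lambda_2,M,a$, and take $L=\ell_1+\ell_2$. That lemma, with $m=0$, gives $I=0$ on the sphere $|x|=r+L$ at all times. Comparison with zero outside this sphere finishes the proof. ∎

The next result shows that a depleted layer really can stop the free boundary. Thus Theorem 6.3(b) does not extend to variable rates with $\sup u<u_c$.

**Theorem 8.2.** *Fix all parameters except $\lambda_2$. For every sufficiently small $\lambda_2>0$, there are a number $\bar u\in(0,u_c)$, a program $0\le u(x)\le\bar u$ and data as in Section 3 such that:*

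*(a) under the program $u(x)$, the solution is stationary, so the infected region stays bounded;*

*(b) under the larger program $u\equiv\bar u$, the same data produce an epidemic with $\underline c>0$.*

*Proof.* We first construct two radial profiles. Let $\varrho=p/(p-2)$, $y=1-|x|$ and $f(y)=f_1y+f_2y^2$. Put $v=0$ for $|x|\ge1$, and $v=y^\varrho e^{f(y)}$ for small $y>0$. Continue $v$ inward as a positive radial function, constant near the origin, such that $v'$ and $|v'|^{p-2}v'$ are smooth in $[0,1)$.

Let $s=-\Delta_pv/v$. For small $y$,
$$-s=e^{-f}y^{-\varrho}\Big(\partial_y-\frac{d-1}{1-y}\Big)\Big[y^{\varrho+1}e^{(p-1)f}(\varrho+yf')^{p-1}\Big].$$
So $s$ is smooth on $\overline B_1$, and its value on the unit sphere is $-(\varrho+1)\varrho^{p-1}$. For $j=1,2$, the coefficient of $y^j$ in $-s$ equals
$$\varrho^{p-1}\big[(p-1)(1+j/\varrho)(\varrho+1+j)-(\varrho+1)\big]f_j$$
plus terms involving only earlier coefficients of $f$. The bracket is positive. We can therefore prescribe the radial derivatives $s'(1)$ and $s''(1)$ freely.

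Take $s'(1)>0$, and choose $s''(1)$ so that $\Delta_ps=-1$ at $|x|=1$. Continue $s$ outward as a radial solution of $\Delta_ps=-1$, until $s'$ vanishes at some radius $r_1$. Continue it by a constant afterwards. If $s'(1)$ is large, then $s(r_1)>0$.

Now put
$$S=S^*+\delta s(x/\ell),\qquad I=Av(x/\ell),\qquad\ell^p=\lambda_1\delta^{p-1}/B .$$
This pair is a stationary solution when
$$\lambda_2=\frac{\mu\lambda_1\delta^p}{BA^{p-2}},\qquad u=u_c+\frac{B\Delta_ps-\Lambda\delta s/S^*}{S}-\mu Av,$$
with the profiles evaluated at $x/\ell$.

Fix $A>0$ with $\mu A\max v<u_c/2$. In $B_{r_1}$, the function $\Delta_ps$ is bounded, and it is at most $-1/2$ outside a compact subset of $\{v>0\}$. So we can fix $B>0$ small enough that
$$-\tfrac34u_c\le B\Delta_ps/S^*-\mu Av\le-c<0\quad\text{in }B_{r_1}.$$
For $|x|>\ell r_1$, the program equals a constant $\bar u<u_c$, which tends to $u_c$ as $\delta\to0$. Hence $0\le u\le\bar u$ everywhere for all small $\delta$. These values of $\delta$ give all small values of $\lambda_2$, which proves (a). Since $\mathcal R(\bar u)>1$, Theorem 6.3 gives (b). ∎

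## 9. Conclusion

For the model with constant recruitment and a uniform vaccination rate, neither memory nor degenerate diffusion changes the pandemic threshold, and invasion remains linear in time. Both affect the speed, and near the threshold they do so through the exponent $1+1/\alpha-3/p$. With a nonuniform program, degenerate diffusion makes exact containment possible, and more vaccination can destroy that containment.

Two questions remain open. We have not proved that $\underline c=\overline c$ for every fixed $\mathcal R>1$. We have also not treated the birth term $\beta(S+I+R)$ of [22], for which the entropy of Section 5 does not apply directly.
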